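# Nondegeneracy and conditioning of the Lovász semidefinite program on dense random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative solvers for the Newton equations of a semidefinite program (SDP) work well when the program is primal and dual nondegenerate. The Lovász SDP of a random graph is a standard test problem for such solvers, but its data are discrete, so generic nondegeneracy theorems do not apply. We prove that, for every fixed edge probability $p\in(0,1)$, this SDP is primal and dual nondegenerate with high probability, and we determine the asymptotic ranks of its unique solutions. A balanced form of its augmented system has condition number $n^{o(1)}$ along the central path, uniformly in the normalized barrier parameter $\mu\in(0,1]$. As a consequence, the Lovász number of such a graph can be computed to accuracy $\zeta$ in $n^{\omega_0+o(1)}\log^2(1/\zeta)$ exact arithmetic operations, where $\omega_0$ is the matrix multiplication exponent. Strict complementarity is neither assumed nor proved.

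**Key words:** semidefinite programming, augmented systems, nondegeneracy, Lovász number, random graphs

**AMS Subject classification:** 90C22, 05C80, 60B20.

## 1 Introduction

Equip the space $\mathcal S^n$ of real symmetric matrices with the product $A\bullet B=\mathrm{tr}(A^TB)$, and let $J$ be the all-ones matrix. For a graph $\mathsf G$ on $n$ vertices, consider
$$\min\{-n^{-1/2}J\bullet X:\ \mathrm{tr}X=n,\ X_{ij}=0\text{ for every edge }ij,\ X\succeq0\}.\tag{1}$$
Its value is $-\sqrt n\,\vartheta(\mathsf G)$, where $\vartheta$ is the Lovász number [15]. Let $L_+$ be the null space of the equality constraints, and let $L_-=L_+^\perp$. A dual slack is a matrix $Z\succeq0$ with $Z+n^{-1/2}J\in L_-$. Following [1], $X$ is *primal nondegenerate* if $XH\ne0$ for all nonzero $H\in L_-$, and $Z$ is *dual nondegenerate* if $ZH\neq0$ for all nonzero $H\in L_+$.

A dense graph gives order $n^2$ constraints, which soon makes the Schur complement too large to store. Toh [20] replaced it by a reduced augmented matrix, whose condition number stays bounded as $\mu\to0$ under nondegeneracy and strict complementarity. He tested it on random graphs, expecting them to be nondegenerate. In his Table 9, the last interior-point iteration takes between 430 and 2160 Krylov steps, while the number of constraints grows from 4375 to 127600.

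His theorem does not fully explain this, because its hypotheses were not verified and its bound depends on the instance. The later reformulation of Chiu and Zhang [6] and the local analysis of ADMM in [13] also rest on regularity assumptions with instance-dependent constants. Chan and Sun [4] related nondegeneracy to nonsingularity of the optimality system without strict complementarity.

Regularity and rank theorems are known for generic data [1], Gaussian constraints [2], low-rank recovery problems [8], and diagonal constraints with an orthogonally invariant objective [10]. None of these covers (1). For the random graph $\mathsf G(n,p)$, Juhász [12] and Coja-Oghlan [7] found the order of $\vartheta$, and Potechin and Xu [17] obtained a sharp bound at $p=1/2$. These results concern the optimal value. General high-accuracy algorithms solve (1) in $n^{4.5+o(1)}$ operations [11, 18], given the bound $\omega_0\le9/4$ quoted in [18].

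We prove that (1) is nondegenerate on $\mathsf G(n,p)$ for fixed $p$, with constants $n^{o(1)}$. This lowers the exponent $4.5$ to $\omega_0$ for almost all graphs.

The difficulty is that the optimal face depends on the same random edges to which it must be transversal. We follow the central path and study the effect of changing one edge. The main step shows that, for this question, the dependence matters only on an explicit subspace of dimension at most $3n$, where the Newton matrix can be estimated directly. The continuity argument is modelled on proofs of local laws for random matrices [9]. The averaging identity of Section 5 is a rigorous version of the coherent potential approximation [19].

Section 2 states the result. Section 3 gives deterministic perturbation bounds, and Section 4 turns them into concentration bounds. Section 5 finds the spectrum of the central point, and Section 6 excludes small eigenvalues of the Newton matrix. Section 7 passes to the optimum, and Section 8 concludes.

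The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator (or Euclidean) and Frobenius norms. The letters $e,g,h$ denote pairs of distinct vertices. For $e=\{i,j\}$, put $E_e=(e_ie_j^T+e_je_i^T)/\sqrt2$ and $H_e=H\bullet E_e$. For an operator $W$ on $\mathcal S^n$, put $W_{eg}=E_e\bullet WE_g$. A family $(A_i)$ has *Bessel constant* $B$ if $\sum_i|T\bullet A_i|^2\le B\|T\|_F^2$ for all $T$. Applying this entrywise gives
$$\textstyle\sum_i\|PA_iQ\|_F^2\le B\|P\|_F^2\|Q\|_F^2.\tag{2}$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-d})$ for every $d$. The semicircle law with mean $a$ and variance $\sigma^2$ is $\mathrm{sc}_{a,\sigma}$.

## 2 Balanced augmented system

We multiply the objective by $\beta\in[0,1]$ and put $b=\beta/\sqrt n$. The central point is the unique positive definite pair with
$$X-I\in L_+,\qquad Z+bJ\in L_-,\qquad XZ=\mu I .$$
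Let $\eta=2\sqrt\mu$, $f(x)=(x^2+\eta^2)^{1/2}$, $V=X-Z$ and $F=X+Z=f(V)$. Let $\mathcal D$ be the reflection equal to $\pm I$ on $L_\pm$. Then $\mathcal DE_e=D_eE_e$, where $D_e=-1$ on edges and $D_e=1$ otherwise. The central point equations are equivalent to
$$\mathcal D(V-I-bJ)=f(V)-I+bJ.\tag{3}$$
This parametrization is familiar from smoothing methods [5]. With $v=F+bJ$, it gives $(V-bJ)_e=D_ev_e$.

Let $\Omega$ be the derivative of the matrix function $f$ at $V$. In a common eigenbasis of $X$ and $Z$, with eigenvalues $x_i,z_i$, the operator $(I+\Omega)/2$ multiplies entry $(i,j)$ by
$$(x_i+x_j)/(x_i+x_j+z_i+z_j).\tag{4}$$
The Nesterov–Todd scaling operator of [20] is $\mathcal U=(I-\Omega)(I+\Omega)^{-1}$. The Newton equations are $\Delta X\in L_+$, $\Delta Z\in L_-$, $\mathcal U\Delta X+\Delta Z=T$. They are equivalent to
$$\mathcal K(\Delta X-\Delta Z)=(I+\Omega)T,\qquad \mathcal K=\mathcal D-\Omega .$$
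Like Toh's reduced matrix, $\mathcal K$ is symmetric and is applied through one eigenvalue decomposition of order $n$. It requires no partition of the eigenvalues, and $\|\mathcal K\|\le2$. With $R=\mathcal K^{-1}$ and $S=I-\Omega^2$, we have
$$RSR=R\mathcal D+\mathcal DR-I.\tag{5}$$

Let $a_p\in(-2,2)$ be the unique solution $a$ of
$$\iint\frac{x_++y_+}{|x|+|y|}\,d\mathrm{sc}_{a,1}(x)\,d\mathrm{sc}_{a,1}(y)=p,$$
whose left side increases from 0 to 1 on this interval. Put $r_p=\mathrm{sc}_{a_p,1}(0,\infty)$ and $\Pi=I-J/n$.

**Theorem 2.1** *Fix $p\in(0,1)$ and $\gamma>0$. For $\mathsf G\sim\mathsf G(n,p)$ and $\beta=1$, the following hold w.o.p.*

*(a) The condition number of $\mathcal K$ is at most $n^\gamma$ for all $\mu\in(0,1]$.*

*(b) The optimal $X^*$ and $Z^*$ are unique and nondegenerate. If $P_X,P_Z$ are their spectral projectors for the interval $[n^{-\gamma},\infty)$, then*
$$\|P_ZH\Pi\|_F\ge n^{-\gamma}\|H\|_F\quad(H\in L_+),\qquad \|P_XH\|_F\ge n^{-\gamma}\|H\|_F\quad(H\in L_-).$$

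*(c) The ranks of $X^*$ and $Z^*$ are within $\gamma n$ of $r_pn$ and $(1-r_p)n$.*

*(d) A deterministic algorithm computes $X^*,Z^*$ and $\vartheta(\mathsf G)$ to any accuracy $\zeta\in(0,1/2)$ in $O(n^{\omega_0+\gamma}\log^2(1/\zeta))$ exact arithmetic operations.*

**Remark.** By symmetry $r_{1/2}=1/2$. The numerical ranks in [20, Table 9] at this density are 201, 252 and 301 for $n=400$, 500 and 600.

## 3 Changing one edge

### 3.1 The quantities to be controlled

Until Section 7, $(\beta,\mu)$ lies on the following path. First $\mu=1$ and $\beta$ increases from 0 to 1. Then $\beta=1$ and $\mu$ decreases until $\eta=n^{-0.4}$.

Fix a sufficiently small $\varepsilon>0$, and put
$$\Lambda=n^\varepsilon,\qquad w=n^{-\sqrt\varepsilon},\qquad \ell=\log\log n .$$
An integer $k_0=k_0(\varepsilon)$ will be chosen in Section 6. For scalars, $x\prec y$ and $x=O_\prec(y)$ mean that $|x|\le n^{C\varepsilon}y$ for large $n$, with $C$ **absolute**. The letter $c$ denotes positive absolute constants. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $p$ and $\varepsilon$.

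For $\kappa\in\{0,w,-w\}$, define $F_\kappa,\Omega_\kappa,\mathcal K_\kappa,R_\kappa,S_\kappa$ as above, with $V+\kappa I$ in place of $V$. The shifts are needed in Section 7, and we often omit the index. Put
$$K_e=R_0E_e,\qquad \bar R=R/\Lambda,\qquad \rho=I+\textstyle\sum_\kappa F_\kappa^{-1},\qquad \|A\|_*=\|\rho^{1/2}A\rho^{1/2}\|_F .$$
Thus $\|A\|_F\le\|A\|_*\lesssim n^{0.4}\|A\|_F$. A *word* $W$ is a product of at most $k_0+2$ factors $\bar R_\kappa,\Omega_\kappa$ with a common $\kappa$. The empty word is allowed.

For $u>0$, let $t=(u^2+\eta^2)^{1/2}$, $G=(V+\kappa I-\mathrm itI)^{-1}$, $U=tG$ and $d\nu=\frac2\pi u^2t^{-3}du$. The formula $f(x)=\frac2\pi\int_0^\infty(1-\frac{u^2}{x^2+t^2})\,du$ gives
$$\Omega A=\int\mathrm{Im}(UAU)\,d\nu,\qquad \mathcal N(\delta):=f(V+\kappa I+\delta)-F_\kappa-\Omega\delta=-\int\mathrm{Im}(U\delta G'\delta U)\,d\nu,\tag{6}$$
where $G'$ is evaluated at $V+\delta$.

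In $\mathcal N$ and in increments of $\Omega$, the range $u>n^{10}$ contributes $O(n^{-10})$ times the product of the Frobenius norms of the arguments, and we ignore it. The remaining range has $\nu$-measure $O(\log n)$, so it suffices to estimate integrands. We have
$$\|\rho^{-1/2}G\rho^{-1/2}\|\le1,\qquad \|G\rho^{-1/2}\|^2\le1/t\le n^{0.4},\qquad \|GAU\|_F\le\|A\|_*.\tag{7}$$
By a Neumann series, these bounds also hold for $G'$, up to constants, when $\|\delta\|_*\le1/2$.

Let $Q_g=-\int\mathrm{Im}(UK_gGK_gU)\,d\nu$, with $\kappa=0$. We control six quantities. Each is a maximum over all shifts, words and pairs.

| $i$ | $s_i$ is the maximum of | threshold $\tau_i$ |
|---|---|---|
| 1 | $\lVert R\rVert$ | $\Lambda$ |
| 2 | $(2D_eR_{ee}-1)^{-1}$, and $\lVert RWE_e\rVert_F$ with $\bar RW$ a word | $\ell$ |
| 3 | $\lVert WE_e\rVert_*$ | $\Lambda$ |
| 4 | $\lvert W_{eh}\rvert$ with $e\ne h$ | $n^{-0.45}$ |
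| 5 | $\lvert v_e\rvert$ | $\Lambda^2n^{-1/2}$ |
| 6 | $(n^{-1}\sum_g(K_e\bullet Q_g)^2)^{1/2}$ | $n^{-0.02}$ |

For every graph, $\|V\|\le n^{O(1)}$, and hence $1-\|\Omega\|\ge n^{-O(1)}$. Together with (5), this shows that all these quantities are bounded by $n^{O(1)}$ and are $n^{O(1)}$-Lipschitz along the path.

Call a graph *admissible* if $s_1=O(\Lambda)$ and $s_i\le\ell^{O(1)}\tau_i$ for $i\ge2$. In the rest of this section, $\mathsf G$ is admissible. Words then have norm $O(1)$, so each family $(WE_e)_e$ has Bessel constant $O(1)$. Since $\rho_{ii}\le\|E_{\{i,j\}}\|_*^2$,
$$\rho_{ii}\prec1,\qquad \mathrm{tr}\rho\prec n,\qquad\|G\|_F^2\prec n^{1.4}.\tag{8}$$
We use (2), (7) and (8) repeatedly.

Let $\mathsf G^g$ be the graph with $D_g$ reversed. A prime denotes evaluation at $\mathsf G^g$, and $\partial_gY=Y'-Y$. The Sherman–Morrison formula gives
$$R^\circ:=(\mathcal D'-\Omega)^{-1}=R+\theta_g\,RE_g\otimes RE_g,\qquad \theta_g=\frac{2D_g}{1-2D_gR_{gg}}.\tag{9}$$

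### 3.2 Perturbation bounds

**Lemma 3.1** *We have $\delta_g:=\partial_gV=\alpha_gK_g+R_0N_g$, where*
$$\alpha_g=\frac{2v_g}{1-2D_g(R_0)_{gg}}+O_\prec(n^{-1}),\qquad \|N_g\|_F\prec n^{-1}.$$
*The family $N_g-\alpha_g^2Q_g$ has Bessel constant $\prec n^{-1.2}$. The families $\delta_g$ and $\partial_gF_\kappa$ have Bessel constants $\prec n^{-1}$ and norms $\|\cdot\|_*\prec n^{-1/2}$.*

**Proof.** Subtracting the two equations (3) gives $\delta=R_0^\circ(2v_gE_g+\mathcal N(\delta))$. By (6), $\|\mathcal N(\delta)\|_F\prec\|\delta\|_*^2$. So the right side maps the $\|\cdot\|_*$-ball of radius $n^{-1/2}$ about $2v_gR_0^\circ E_g$ into itself. Brouwer's theorem and uniqueness of the central point place $\delta_g$ in this ball. Now (9) gives the first assertion, with $N_g=\mathcal N(\delta_g)$.

Put $\delta^1_g=\alpha_gK_g$ and $\delta^2_g=R_0N_g$. For $\|T\|_F=1$, let $y_g=\|UTU\delta_g^1\rho^{1/2}\|_F$, so that $\sum_gy_g^2\prec1$. Pair $UTU$ with the terms of $\delta G'\delta$:

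- $\delta^1G\delta^1$, which produces $\alpha_g^2Q_g$, gives $O_\prec(n^{-1/2}y_g)$;
- $\delta^1(G'-G)\delta^1$ and the two mixed terms give $O_\prec(n^{-0.8}y_g)$;
- $\delta^2G'\delta^2$ gives $O_\prec(n^{-1.6})$.

Summing squares proves the Bessel bounds for $N_g$ and $\delta_g$. The same estimates apply to $\partial_gF_\kappa=\Omega_\kappa\delta_g+\mathcal N(\delta_g)$, since $\Omega_\kappa$ is a contraction in both norms. □

**Lemma 3.2** *Write $\Theta_g:=\partial_g\Omega=\Theta_g^1+\Theta_g^2$, where $\Theta^1_gA=-\int\mathrm{Im}(U\delta_gGAU+UAG\delta_gU)\,d\nu$. Then $\|\Theta_g\|+\|\Theta^1_g\|\prec n^{-1/2}$. The family $(\Theta_g^1A)_g$ has Bessel constant $\prec n^{-1}\|A\|_*^2$, and*
$$\sum_g\|\Theta_g^2A\|_F^2\prec n^{-1}\|A\|_*^2,\qquad \sum_g\|\Theta_gA\|_F^2\prec\min\{\|A\|_*^2,\ n^{0.4}\|A\|_F^2\}.$$

**Proof.** We have $\|U'-U\|\lesssim\|\delta_g\|_*$, which with (7) gives the norm bound. The nonlinear part of $U'AU'-UAU$ consists of $-(U'-U)\delta_gGAU$, its transpose, and $U'\delta_g(GAU)\delta_gG'$. Each has Frobenius norm $\prec n^{-1/2}\|\rho^{1/2}\delta_gGAU\|_F$. Lemma 3.1 and (2) now bound $\Theta^2$.

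For the linear part, $T\bullet U\delta_gGAU$ pairs $\delta_g$ with a matrix of norm at most $\|T\|_F\|A\|_*$. Finally,
$$\textstyle\sum_g\|U\delta_gGAU\|_F^2\prec n^{-1}\|U\|_F^2\|GAU\|_F^2,$$
and the right side is at most both $\|A\|_*^2$ and $n^{-1}\|G\|_F^2\|A\|_F^2$. □

**Lemma 3.3** *Let $W$ be a word. All sums below are over boundedly many words.*

*(a) Up to an error of Frobenius norm $\prec n^{-1/2}$, $W'E_g$ is a combination of vectors $W_1E_g$, with $W_1$ a prefix of $W$. The coefficients are polynomials in $\theta_g$ and numbers $(RW_2)_{gg}$, and are bounded by $\ell^{O(1)}$.*

*(b) For every $T$, $\|(\partial_gW)T\|_F\prec\sum(|W_1E_g\bullet T|+\|\Theta_gW_1T\|_F)$.*

*(c) For $g\ne e$,*
$$\partial_g(WE_e)=\sum q_{ge}W_1E_g+\sum c_{12}W_1\Theta_g^1W_2E_e+r_{ge}.\tag{10}$$
*Here $c_{12}\in\{1,\Lambda\}$ and $\sum_g\|r_{ge}\|_F^2\prec n^{-1}$. The words in the first sum end with $\bar R$, and their coefficients satisfy*
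$$|q_{ge}|\le\ell^{O(1)}\sum|(RW_2)_{ge}|+O_\prec\Big(\sum\|\Theta_gW_2E_e\|_F\Big).$$

**Proof.** Let $W^\circ$ be $W$ with $R^\circ$ in place of $R$. By Lemma 3.2, $\|W'-W^\circ\|\prec n^{-1/2}$. Expanding $W^\circ$ by (9) gives (a).

Next telescope $W'-W$, keeping unprimed factors on the right, and use
$$\bar R'-\bar R=\Lambda\bar R'(2D_gE_g\otimes E_g+\Theta_g)\bar R .$$
This gives (b). For (c), apply (a) to the rank-one terms. In the other terms $W_1'\Theta_gW_2E_e$, split $\Theta_g$ and write $W_1'=W_1+(W_1^\circ-W_1)+O_\prec(n^{-1/2})$. The middle part joins the first sum of (10), and Lemma 3.2 bounds the remainders. □

In particular $|q_{ge}|\prec n^{-0.45}$ and $\sum_gq_{ge}^2\prec1$. Hence the family $A_g=\partial_g(WE_e)$, $g\neq e$, satisfies
$$\|A_g\|_F\prec n^{-0.45},\qquad \textstyle\sum_g\|A_g\|_F^2\prec1,\qquad \text{Bessel constant}\prec n^{-0.9}.\tag{11}$$

**Lemma 3.4** *Let each of $A,\tilde A$ be of the form $WE_e$ or $e_ie_i^T$. Let each of $P,\tilde P$ be $I$, $F_\kappa^{-1}$, or a resolvent of $V-\omega F$ with $|\omega|\le1$ fixed. Assume $\|P\rho^{-1}\|+\|\tilde P\rho^{-1}\|\prec1$. Then*
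$$\sum_{g\ne e}\big|\partial_g\mathrm{tr}(AP\tilde A\tilde P)-\mathrm{tr}(\partial_gA\,P'\,\partial_g\tilde A\,\tilde P')\big|^2\prec n^{-0.1}.$$

**Proof.** Unless $P=I$, we have $P'-P=-PY_gP'=-PY_gP+PY_gP'Y_gP$, where $Y_g$ obeys the last two bounds of Lemma 3.1. Expand the trace.

A first-order term pairs $\partial_gA$, $\partial_g\tilde A$ or $Y_g$ with a fixed matrix of norm $\prec n^{0.4}$. It contributes $O_\prec(n^{0.8-0.9})$. A term with one increment of $A$ or $\tilde A$ and at least one $Y_g$ is $\prec n^{-1/2}\|\partial_gA\|_*$, and contributes $O_\prec(n^{-0.2})$. The remaining terms have two factors $Y_g$. They are bounded by expressions of the form $O_\prec(n^{-1/2}\|\rho^{1/2}Y_gPA\rho^{1/2}\|_F)$, and contribute $O_\prec(n^{-0.6})$. □

**Lemma 3.5** *Let $A_e,\tilde A_e$ be families of the form $\sum_Wc_W(D_e)WE_e$, with deterministic coefficients $c_W(\pm1)\prec1$. Fix $u$, put $B_e=A_eG\tilde A_e$, and define $Bx=\sum_ex_eB_e$. Then $\|B\|^2\prec n$ and $\|\partial_gB\|^2\prec n^{0.4}$.*

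*Suppose further that $\|\partial_eA_e\|_F+\|\partial_e\tilde A_e\|_F\prec n^{-0.45}$ for all $e$, or else delete column $g$ from each $\partial_gB$. Then*
$$\Big\|\sum_g\partial_gB\,\partial_gB^*\Big\|\prec n^{0.9},\quad \Big\|\sum_g\partial_gB^*\partial_gB\Big\|\prec n^{1.4},\quad \Big\|\sum_g\partial_gB^*BB^*\partial_gB\Big\|\prec n^{1.8}.\tag{12}$$

**Proof.** Take $\|T\|_F=\|x\|=1$. We omit estimates obtained by transposing and exchanging $A,\tilde A$. The bound $|T\bullet B_e|\prec\|T\tilde A_e\rho^{1/2}\|_F$ gives $\|B\|^2\prec n$. Lemma 3.3(b), applied to transposed words, and Lemma 3.2 give
$$\sum_e\|T\partial_gA_eG'\|_F^2\prec n^{0.4},\qquad \sum_{g,e}\|T\partial_gA_eG'\|_F^2\prec n^{0.4}\|G\|_F^2\prec n^{1.8}.\tag{13}$$
Here we used $G'=G(I-\delta_gG')$ and $\|\delta_gG'\|\le1$. The first inequality and $\|\delta_g\|_*\prec n^{-1/2}$ give the bound on $\|\partial_gB\|$.

For a part $C_{ge}$ of $\partial_gB_e$, call $\sum_{g,e}|T\bullet C_{ge}|^2$ its row sum and $\sum_g\|\sum_ex_eC_{ge}\|_F^2$ its column sum. These control the first two norms in (12). We use
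$$\Big\|\sum_eP_eQ_e\Big\|_F^2\le\Big\|\sum_eP_eP_e^*\Big\|\sum_e\|Q_e\|_F^2.\tag{14}$$
In particular, if $C_{ge}=M_{ge}\rho^{1/2}\tilde A_e$ and $\sum_g\|M_{ge}\|_F^2\le m$ for every $e$, then both sums are $\prec nm$.

Expand $\partial_gB_e$ by (10), counting $\partial_eA_e$ as a remainder $r_{ee}$ when that column is present. There are five kinds of terms.

| term | row sum | column sum |
|---|---|---|
| $r_{ge}G\tilde A_e$, $\ \partial_gA_e(G'-G)\tilde A_e$, $\ A_eG\delta_gG'\delta_gG\tilde A_e$ | $n^{0.5}$ | $n^{0.5}$ |
| $\partial_gA_e\,G'\,\partial_g\tilde A_e$ | $n^{0.9}$ | $n^{0.4}$ |
| $q_{ge}(W_1E_g)G\tilde A_e$ | $n^{0.5}$ | $n^{0.4}$ |
| $(W_1\Theta^1_gW_2E_e)G\tilde A_e$ | $n^{0.4}$ | $n^{1.4}$ |
| $A_eG\delta_gG\tilde A_e$ | $n^{0.8}$ | $n^{1.4}$ |

The first line has $m\prec n^{-0.5}$, and the last two column sums have $m\prec n^{0.4}$. The second line follows from (11), (13) and (14). The last three row sums follow from the Bessel bounds in $g$, together with $\sum_e\|T\tilde A_eG\|_F^2\prec n^{1.4}$ and $\|A_eG\|_F^2\prec n^{0.4}$. The third column sum uses $\|\sum_ex_eq_{ge}\tilde A_e\|_F^2\prec\sum_e|x_eq_{ge}|^2$.

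It remains to bound $\sum_g\|B^*\sum_ex_eC_{ge}\|^2$. For the first three lines, multiply the column sum by $\|B\|^2$.

In the last two lines, $C_{ge}=\mathcal L_e(\delta_g)$ with $\mathcal L_e$ linear and independent of $g$. By Lemma 3.1, the quantity is then
$$\prec n^{-1}\sum_h\Big\|\sum_e\bar x_e\mathcal L_e^*(B_h)\Big\|_F^2 .$$
For the fourth line, apply (14) with $P_e=G_1(W_2E_e)U_1$, where $G_1,U_1$ come from the integral defining $\Theta^1$. We have $\|\sum_eP_eP_e^*\|\prec\|G_1\|_F^2\prec n^{1.4}$ and $\sum_h\|B_hM\|_F^2\prec n\|M\|_F^2$ for every $M$. With $\|\tilde A_eG\|_F^2\prec n^{0.4}$, the result is $n^{-1+1.4+1.4}=n^{1.8}$.

For the fifth line, $\|\mathcal L_e^*(B_h)\|_F\prec n^{0.4}y_{eh}\tilde y_{eh}$, where $y_{eh}=\|A_eA_h\|_*$ and $\tilde y_{eh}=\|\tilde A_e\tilde A_h\|_*$. By (2), the matrix $(y_{eh}\tilde y_{eh})$ has all row and column sums $\prec n$, and hence norm $\prec n$. The result is again $n^{1.8}$. □

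## 4 Concentration

For a real function $Y$ of the graph, put $\mathcal V(Y)=\sum_g(Y-Y(\mathsf G^g))_+^2$. We use three inequalities for independent variables.

1. If $\mathcal V(Y)\le z$ everywhere, then $\mathbb P(Y-\mathbb EY>x)\le e^{-x^2/(2z)}$ [3, Chapter 6].
2. For $q\ge2$, $\|(Y-\mathbb EY)_+\|_{L^q}\le C\sqrt q\,\|\mathcal V(Y)^{1/2}\|_{L^q}$ [3, Chapter 15].
3. For Hermitian $Y$ and integers $q\ge1$, $\mathbb E\,\mathrm{tr}(Y-\mathbb EY)^{2q}\le(Cq)^q\,\mathbb E\,\mathrm{tr}(\sum_g(\partial_gY)^2)^q$ [16].

All our variables are polynomially bounded. So if the variance term in 2 or 3 is at most $z\ge n^{-O(1)}$ w.o.p., the corresponding deviation is at most $\Lambda^{1/4}\sqrt z$ w.o.p.

An expression in the table of Section 3.1 is indexed by at most two pairs, which we call its *own* pairs. When applying inequality 2, we condition on their signs. This increases the mean of a nonnegative variable by at most a constant factor.

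Let $s_2^\sharp$ be defined like $s_2$, but maximized also over both signs of the own pair. Put
$$\Phi=\max\Big\{s_2^\sharp/\ell-1,\ \max_{i\ne2}\log_\Lambda(s_i/\tau_i)\Big\},$$
and call a graph *regular* if $\Phi\le0$. The next proposition keeps failure probabilities from growing along the path.

**Proposition 4.1** *Fix $c_0\in(0,1/2]$. If $\mathbb P(\Phi\le-c_0)\ge1/2$, then $\mathbb P(\Phi>-c_0/4)\le\exp(-(\log n)^{3/2})$ for large $n$.*

**Proof.** Suppose first that $\mathsf G$ is admissible. For every $g$,
$$s_1'\le s_1+\ell^{O(1)},\qquad s_2'\le\ell^{O(1)},\qquad s_i'\le\ell^{O(1)}s_i+n^{-c}\tau_i\quad(3\le i\le6).\tag{15}$$
For expressions of which $g$ is not an own pair, this follows from Lemmas 3.1–3.3, Lemma 3.5 and $\rho'\preceq2\rho$. For an own pair, use (9) and Lemmas 3.1 and 3.3(a). In the case $i=4$, use (10) instead, noting that a word ending with $\bar R$ has diagonal entries at most $\ell^{O(1)}/\Lambda$. Thus every graph within three changes of a regular graph is admissible.

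Next we bound $\mathcal V$ for each expression, omitting own pairs.

*Case 1.* Let $H$ be a unit eigenvector of $R$ with eigenvalue $\pm\|R\|$. Then
$$H\bullet R'H=H\bullet RH+\theta_g\|R\|^2H_g^2+R^\circ H\bullet(\Theta_g+\Theta_gR'\Theta_g)R^\circ H .$$
Since $\|R\||H_g|\le s_2$, the second term is at most $\ell^{O(1)}\|R\||H_g|$. By Lemma 3.2, the squares of the last term sum to $O_\prec(n^{-0.2})$. Hence $\mathcal V\le\ell^{O(1)}s_1^2$.

*Case 2.* By (11) and convexity of the norm, $\mathcal V\prec n^{-0.9}$.

*Case 3.* Apply Lemma 3.4 to the terms of $\mathrm{tr}(A\rho A\rho)$. The subtracted terms add up to a nonnegative number, so $\mathcal V(\|WE_e\|_*^2)\prec n^{-0.1}$.

*Case 4.* By (10) and the definition of $s_2$, $\mathcal V\le\ell^{O(1)}s_4^2+O_\prec(n^{-1})$.

*Case 5.* For $g\ne e$, we have $D_e\partial_gv_e=\alpha_g(R_0)_{eg}+K_e\bullet N_g$. Lemma 3.1 and the bound on $s_6$ give
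$$\sum_{g\ne e}(\partial_gv_e)^2\le\ell^{O(1)}\sum_{g\ne e}(R_0)_{eg}^2v_g^2+O_\prec(n^{-1.04}).\tag{16}$$
The first term is at most $\ell^{O(1)}s_5^2$.

*Case 6.* The expression is the maximum over real unit $x$ of $n^{-1/2}\int\mathrm{Im}(T\bullet Bx)\,d\nu$, with $T=UK_eU$ and $B_h=K_hGK_h$. By (11) and the proof of Lemma 3.2, the family $\partial_gT$ also satisfies (11). Apply Lemma 3.5 to $\partial_gT\bullet Bx$, $T\bullet\partial_gBx$ and $\partial_gT\bullet\partial_gBx$. The deleted column contributes $O_\prec(|x_g|)$. We obtain $\mathcal V\prec n^{-0.1}$.

Now truncate $\Phi$ to $[-1/2,0]$, and call the result $\bar\Phi$. If $\mathcal V(\bar\Phi)\ne0$, then $\Phi>-1/2$ and some $\mathsf G^g$ is regular, so the estimates above apply. Consider an expression attaining $\Phi$.

If $i=2$, its own pair does not affect $s_2^\sharp$, and Case 2 applies. Otherwise $s_i\ge\tau_i\Lambda^{-1/2}$. By (15), applied from $\mathsf G^g$, an own pair decreases $\log s_i$ by $O(\log\ell)$. The other pairs cause relative decreases that are $o(1)$ and whose squares sum to at most $\ell^{O(1)}$.

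Therefore $\mathcal V(\bar\Phi)\le\ell^{O(1)}(\log n)^{-2}$ for every graph. Since $\mathbb E\bar\Phi\le-c_0/2$, inequality 1 finishes the proof. □

From here through Proposition 6.2, we fix a point of the path and assume:

**(H)** *The graph is regular with probability at least $1-\exp(-(\log n)^{3/2})$.*

All estimates will be uniform along the path. An event that holds w.o.p. for $\mathsf G$ also holds w.o.p. for all $\mathsf G^g$.

**Lemma 4.2** *W.o.p., $s_4\prec n^{-1/2}$ and $s_6\prec n^{-0.05}$. Moreover, each $W_{ee}$ is within $O_\prec(n^{-0.45})$ of a deterministic number depending only on $W$ and $D_e$.*

**Proof.** The last statement follows from (11) and permutation symmetry. Since $\sum_{e,g}(K_e\bullet Q_g)^2\prec n^2$, each expression in $s_6$ has mean $\prec n^{-1/2}$. Case 6 then bounds $s_6$.

For distinct pairs $e,\tilde e$ and words $W,\tilde W$, put $y^2=\sum_{h\ne e,\tilde e}W_{he}^2\tilde W_{h\tilde e}^2$. The sums of $y^2$ and of $W_{e\tilde e}^2$ over $\tilde e$ are $O(1)$. By symmetry, both have mean $O(1/n)$.

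Write $y$ as the maximum of $\sum_hx_hW_{he}\tilde W_{h\tilde e}$ over unit $x$, and change a pair $g\neq e,\tilde e$. By (11), terms with one increment contribute $O_\prec(n^{-1.8})$ to $\mathcal V(y)$. For the product of two increments, use (10). The product of the first sums is $\prec|q_{ge}q_{g\tilde e}|(|x_g|+n^{-0.45})$, and also contributes $O_\prec(n^{-1.8})$. Every other product has a factor of norm $\prec n^{-1/2}$, and contributes $O_\prec(n^{-1})$.

Thus $y\prec n^{-1/2}$ w.o.p. Now (10) gives $\sum_{g\ne e,\tilde e}(\partial_gW_{e\tilde e})^2\prec n^{-1}$, and the bound on $s_4$ follows. □

The next lemma identifies the directions in which the dependence of $\Omega$ on the graph matters.

**Lemma 4.3** *W.o.p., for every word $W$, sign $\varsigma$ and $T\in\mathcal S^n$, there is $d\in\mathbb R^n$ with $\|d\|\prec\|T\|_F$ and*
$$\sum_{e=\{i,j\}:\,D_e=\varsigma}\big(T\bullet\Theta_eW'E_e-v_e(d_i+d_j)\big)^2\prec n^{-0.05}\|T\|_F^2 .$$
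*Here the prime refers to $\mathsf G^e$.*

**Proof.** Let $\|T\|_F=1$. By Lemmas 3.3(a) and 4.2, there are families $A_e,\tilde A_e$ of the form in Lemma 3.5 with the following property. Up to $O_\prec(n^{-0.45})$, $A_e$ equals $K_e$ evaluated with $D_e=\varsigma$, and $\tilde A_e$ equals $WE_e$ evaluated with $D_e=-\varsigma$. These two targets do not depend on $D_e$, so (12) holds.

For $\Gamma=B^*B$, Lemma 3.5 gives $\|\sum_g(\partial_g\Gamma)^2\|\prec n^{1.9}$. Hence $\|\Gamma-\mathbb E\Gamma\|\prec n^{0.95}$ w.o.p. A polynomial grid makes this simultaneous in $u\le n^{10}$.

The orthogonal complement of the vectors $(d_i+d_j)_{\{i,j\}}$ is an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. So $\mathbb E\Gamma$ acts on it as a scalar, which is $\prec1$ because $\mathbb E\,\mathrm{tr}\,\Gamma\prec n^2$. Therefore $(UTU\bullet B_e)_e$ is within squared distance $O_\prec(n^{0.95})$ of some $(d_i+d_j)$. Also $\|d\|\prec1$, since $\|B\|^2\prec n$.

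For $D_e=\varsigma$, Lemmas 3.1 and 4.2 give $\delta_e=\alpha v_eA_e+O_\prec(n^{-0.95})$, with $\alpha\prec1$ deterministic. In $T\bullet\Theta_eW'E_e$, replace in turn $W'E_e$ by $\tilde A_e$, $\Theta_e$ by $\Theta^1_e$, and $\delta_e$ by $\alpha v_eA_e$. By Lemma 3.2 and (2), the squared errors sum to $O_\prec(n^{-0.9+0.4})$, $O_\prec(n^{-0.2})$ and $O_\prec(n^{-1.9+1.4})$, respectively. What remains is $-2\alpha v_e\int\mathrm{Im}(UTU\bullet B_e)\,d\nu$. Since $v_e^2\prec n^{-1}$, the lemma follows. □

## 5 The spectrum of the central point

W.o.p. $\vartheta(\mathsf G)\asymp\sqrt n$. Indeed, if $A$ is the adjacency matrix, then $\vartheta\le\|J-A/p\|\lesssim\sqrt n$, and $\vartheta(\mathsf G)\vartheta(\overline{\mathsf G})\ge n$ [12, 15].

Orthogonality gives $\mathrm{tr}Z=n\mu+bJ\bullet X-bn$, and weak duality gives $\mathrm{tr}Z\ge bn(\vartheta-1)$. When $\mu=1$ we also have $\mathrm{tr}Z=\mathrm{tr}X^{-1}\ge n$. Thus $\mathrm{tr}Z\asymp n$ along the whole path.

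**Theorem 5.1** *Under (H), there are deterministic $\omega,a$ and $\sigma\ge0$ with*
$$1-|\omega|\gtrsim1,\qquad |a|+\sigma\lesssim1,\qquad \sigma+\sqrt\mu\gtrsim1,$$
*such that the following hold w.o.p. for $\hat V=V-\omega F=(1-\omega)X-(1+\omega)Z$.*

*(a) The spectral distribution of $\hat V$ is within $n^{-c}$ of $\mathrm{sc}_{a,\sigma}$ in the Wasserstein distance $W_1$. Also $\mathrm{tr}\rho\lesssim n\log n$.*

*(b) We have $\mathbb Ev_e^2\lesssim\sigma^2/n$, $\ \sum_{j\ne i}v_{ij}^2\lesssim\sigma^2+n^{-c}$, and $\|\hat V-(1+\omega)bJ\|\prec n^{0.05}$.*

*(c) For each shift, $2D_eR_{ee}-1\asymp1$, $\ |(RS)_{ee}|\asymp1$, and $\mathbb E\|RE_e\|_F^2\lesssim1$.*

**Proof.** We take $\kappa=0$ until the last step.

*Step 1: quantities insensitive to their own pair.* By (9), $D_e-1/R_{ee}$ changes by $O_\prec(n^{-1/2})$ when $D_e$ is reversed. So Lemma 4.2 gives a deterministic $\chi$ with
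$$R_{ee}=(D_e-\chi)^{-1}+O_\prec(n^{-0.45}).$$
The bound on $s_2$ gives $1-|\chi|\gtrsim1/\ell$. Put $\hat K_e=(D_e-\chi)K_e$ and $\hat v_e=(1-D_e\chi)v_e$. We have $(\Omega\hat K_e)_e=\chi+O_\prec(n^{-0.45})$. Therefore (9) and Lemma 3.1 yield
$$\partial_e\hat K_e=O_\prec(n^{-0.45}),\quad \partial_e\hat v_e=O_\prec(n^{-0.95}),\quad \delta_e=-\frac{2D_e\hat v_e\hat K_e}{1-\chi^2}+O_\prec(n^{-0.95}).\tag{17}$$
Choose $\omega$ so that $\xi_e=(D_e-\omega)/(1-D_e\chi)$ has mean zero. This means
$$\xi^0:=(1-p)\frac{1-\omega}{1-\chi}=p\,\frac{1+\omega}{1+\chi}.$$
Thus $1-|\omega|\asymp1-|\chi|$. For every $Y$,
$$\mathbb E\,\xi_eY=\xi^0\,\mathbb E\,(Y|_{D_e=1}-Y|_{D_e=-1}).\tag{18}$$

*Step 2: an averaging identity.* Let $P=(\hat V-z)^{-1}$, where $z=-\kappa_1-\omega f(\kappa_1)+\mathrm iy$, $\kappa_1\in\{0,\pm w\}$ and $\eta\le y\le2$. Since $x-\omega f(x)$ has slope at least $1-|\omega|$, we have $\|P\rho^{-1}\|\prec1$. Let $\mathcal C$ be one of the operators
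$$H\mapsto PHP,\qquad (I+\Omega)(I-\omega\Omega)^{-1},\qquad S(I-\omega\Omega)^{-1}.$$
In each case $\|\mathcal CE_e\|_F\prec n^{0.4}$. By (17) and Lemmas 3.1–3.2, $\Omega\hat K_e\bullet\mathcal CE_e$ changes by $O_\prec(n^{-0.05})$ when $D_e$ is reversed. Also $(1-\omega D_e)K_e=\xi_e\hat K_e$. So (18) shows that $((I-\omega\mathcal D)R\Omega\mathcal C)_{ee}$ has mean $O_\prec(n^{-0.05})$.

The identities $\mathcal DR=I+\Omega R$ and $R\Omega=R\mathcal D-I$ give $(I-\omega\mathcal D)R\Omega=(I-\omega\Omega)R\mathcal D-I$. Average over $e$ and use cyclicity of the trace. The $n$ diagonal coordinates contribute $O_\prec(n^{-0.2})$. We obtain
$$\mathbb E\,[D_e\,(I-\omega\Omega)K_e\bullet\mathcal CE_e]=\mathbb E\,\mathcal C_{ee}+O_\prec(n^{-0.05}).\tag{19}$$

*Step 3: the semicircle law.* Let $m=\mathbb EP_{ii}$ and $y_e=(I-\omega\Omega)\hat K_e\bullet PE_eP$. By Lemma 3.4 and (17), $P_{ii}$ and $y_e$ are within $O_\prec(n^{-0.05})$ of their means. By symmetry, $\mathbb E|P_e|^2\prec n^{-0.6}$. Thus (19) gives
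$$y_e=m^2/\lambda+O_\prec(n^{-0.05}),\qquad \lambda=\mathbb E(1-D_e\chi)^{-1}.$$

Put $a=\mathbb E\hat V_{ii}$. Lemma 3.1 gives $\hat V_{ii}=a+O_\prec(n^{-1/2})$ w.o.p., and (3) gives $\hat V_e=\xi_e\hat v_e+(1+\omega)bJ_e$. By (17), (18) and the resolvent identity,
$$\mathbb E\,\xi_e\hat v_eP_e=-\frac{2\xi^0}{1-\chi^2}\,\mathbb E\,\hat v_e^2y_e+O_\prec(n^{-1.05}).$$
Insert these in $1+zm=n^{-1}\mathbb E\,\hat V\bullet P$. The term containing $J$ is $O_\prec(n^{-0.1})$. Hence
$$1+(z-a)m+\sigma^2m^2=O_\prec(n^{-0.05}),\qquad \sigma^2:=\frac{(n-1)\xi^0\,\mathbb E\hat v_e^2}{\lambda(1-\chi^2)}.\tag{20}$$

For arbitrary $\mathrm{Re}\,z$ and $y=n^{-c}$, we have $\|P\|\le1/y$. The same calculation applies with errors multiplied by a fixed power of $1/y$.

Write $m=(a-z-\sigma^2m)^{-1}+r$. For small $c$, (20) makes $|r|$ much smaller than $y^4$. Then $m-r$ is the Stieltjes transform of $\mathrm{sc}_{a,\sigma}$ at $z+\sigma^2r$. Consequently the two distributions are polynomially close after convolution with the Cauchy kernel of width $y$. Since $|a|$, $\sigma$ and $n^{-1}\mathrm{tr}\hat V^2$ are $\prec1$, the Wasserstein bound follows, with a smaller $c$.

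*Step 4: the constants.* Use the second choice of $\mathcal C$ in (19). Up to $o(1)$, the left side is
$$(1-p)\frac{1+\chi}{1-\chi}+p=\frac{2p}{1-\omega}.$$
Put $\hat x_i=(1-\omega)x_i$ and $\hat z_i=(1+\omega)z_i$. By (4),
$$\mathbb E\,\frac1{n^2}\sum_{i,j}\frac{\hat x_i+\hat x_j}{\hat x_i+\hat x_j+\hat z_i+\hat z_j}=p+o(1).\tag{21}$$
So, in expectation, a positive proportion of indices have $\hat x_i\gtrsim\hat z_i$, and a positive proportion have $\hat z_i\gtrsim\hat x_i$. Let $\hat\mu=\hat x_i\hat z_i=(1-\omega^2)\mu$. For some $L\lesssim\sqrt{\hat\mu}+n^{-c}$, the law $\mathrm{sc}_{a,\sigma}$ therefore gives mass $\gtrsim1$ to both $[-L,\infty)$ and $(-\infty,L]$. In particular $|a|\le2\sigma+L$.

The numbers $\hat x_i,\hat z_i$ are the values of the 1-Lipschitz functions $(\sqrt{x^2+4\hat\mu}\pm x)/2$ at the eigenvalues of $\hat V$. Their averages are thus $\lesssim\sigma+\sqrt{\hat\mu}+n^{-c}$. The first average is $1-\omega\gtrsim1/\ell$, so the term $n^{-c}$ is negligible.

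The semicircle density is at most $1/(\pi\sigma)$. Each half-line therefore keeps mass $\gtrsim1$ after its endpoint is moved inward by a small multiple of $\sigma$. This shows that both averages are also $\gtrsim\sigma+\sqrt{\hat\mu}$. Hence
$$1-\omega\asymp\sigma+\sqrt{\hat\mu}\asymp(1+\omega)\,\mathrm{tr}Z/n\asymp1+\omega,$$
and all these quantities are of order one.

If $\mu\gtrsim1$, then $\rho$ is bounded. Otherwise $\sigma\asymp1$, and (20) gives $n^{-1}|\mathrm{tr}P|\lesssim1$ at the points of Step 2. So $V$ has $O(ny)$ eigenvalues within $y$ of $-\kappa_1$, for $\eta\le y\le2$. Dyadic summation completes (a).

In (b), the first bound follows from the definition of $\sigma$. The second follows from inequality 2, since a row norm has $\mathcal V\prec n^{-1}$. Inequality 3 and Lemma 3.1 give
$$\|V-\mathbb EV\|+\|\hat V-\mathbb E\hat V\|\prec1.\tag{22}$$
Together with $\mathbb E\,\xi_e\hat v_e\prec n^{-0.95}$, this gives the third bound.

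*Step 5: part (c).* The first assertion follows from $1-|\chi|\gtrsim1$. A positive proportion of indices have $x_i\asymp1$ and $z_i\lesssim1$, and likewise with $x,z$ exchanged. So (4) gives $\mathrm{tr}S\gtrsim n^2$. The quantity $\hat K_e\bullet SE_e$ is concentrated by (11) and (17), and the third choice of $\mathcal C$ shows that it is of order one. This is the second assertion.

Applying (9) to $SE_e$ now gives $\|K_e\|_F\lesssim\|RSE_e\|_F+\|R'S'E_e\|_F+o(1)$. By (5),
$$\textstyle\sum_e\|RSE_e\|_F^2\le\mathrm{tr}(RSR)\le2\,\mathrm{tr}(R\mathcal D)\lesssim n^2 .$$
This gives the third assertion.

Finally, (6) and (7) imply $\|(\Omega_\kappa-\Omega_0)A\|_F\prec w\|A\|_*$. So a shift changes $RE_e$ and $SE_e$ by $O_\prec(w)=o(1)$. □

**Corollary 5.2** *Under (H), w.o.p. $s_2^\sharp\lesssim1$, $s_3\lesssim\log n$, and $s_5\le\Lambda^{3/2}n^{-1/2}$.*

**Proof.** We have $\sum_e\|RWE_e\|_F^2\le\mathrm{tr}R^2$ and $\sum_e\|WE_e\|_*^2\le(\mathrm{tr}\rho)^2$ on regular graphs. Theorem 5.1 and symmetry bound the means, and Cases 2 and 3 bound the deviations.

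For $s_5$, let $y^2=\sum_{h\ne e}(R_0)_{eh}^2v_h^2$. By symmetry, $\mathbb Ey^2\lesssim\Lambda^2/n$. Write $y$ as a maximum of linear forms, as in Lemma 4.2. Lemma 3.1, (11), and the bound $|\partial_gv_h|\prec n^{-0.95}$ for $h\ne g$ give $\mathcal V(y)\prec n^{-1.9}$. So $y\lesssim\Lambda n^{-1/2}$ w.o.p. Now use (16), inequality 2, and $\mathbb Ev_e^2\lesssim1/n$. □

## 6 Condition number along the path

We first treat the subspace that appears in Lemma 4.3.

**Lemma 6.1** *Under (H), the following holds w.o.p. for each shift. Suppose $H\in\mathcal S^n$ satisfies $H_e=v_e(d^\pm_i+d^\pm_j)$ whenever $e=\{i,j\}$ and $D_e=\pm1$. Then*
$$\|H\|_F^2\lesssim\|\mathcal KH\|_F^2+n^{-c}(\|d^+\|^2+\|d^-\|^2).$$

**Proof.** Let $H_\pm$ be the components of $H$ in $L_\pm$, and let $u^\pm$ be their diagonals. By Theorem 5.1(b),
$$\|H_\pm\|_F^2\lesssim(\sigma^2+n^{-c})\|d^\pm\|^2+\|u^\pm\|^2.\tag{23}$$
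We have $2H_\pm=(I\pm\Omega)H\pm\mathcal KH$ and $\|SH\|_F^2\le H\bullet SH\le2\|\mathcal KH\|_F\|H\|_F$. Hence
$$\varrho_\pm^2:=\|(I\mp\Omega)H_\pm\|_F^2\lesssim\|\mathcal KH\|_F\|H\|_F.\tag{24}$$

Write $\bar d$ for the average of a vector $d$, and $d^\circ$ for its centered part. Then $\bar u^+=0$ and $n\bar u^-=X\bullet H_-$. The matrix $(I+\Omega_\kappa)F_\kappa/2$ is within $w\sqrt n$ of $X$ in Frobenius norm, and $\|F_\kappa\|_F\lesssim\sqrt n$. So, for both signs,
$$\sqrt n\,|\bar u^\pm|\lesssim\varrho_\pm+w\|H\|_F.\tag{25}$$

*Test functions.* Write $X=x(\hat V)$ and $Z=z(\hat V)$. The functions $x,z$ are Lipschitz, with $x$ increasing and $z$ decreasing. All integrals below are against $\mathrm{sc}_{a,\sigma}$. Since $\int x\asymp\int z\asymp1$, we have $z\gtrsim1$ in a neighborhood of fixed length of the left endpoint of the support. Likewise $x\gtrsim1$ near the right endpoint.

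Choose Lipschitz cutoffs $\phi_+$ and $\phi_-$ supported in these two neighborhoods, respectively, and equal to one on their middle halves. Choose a compactly supported Lipschitz $\psi$ equal to one on the whole support. By (4),
$$\|\phi_\pm(\hat V)H_\pm\psi(\hat V)\|_F\lesssim\varrho_\pm .\tag{26}$$

Put $Y_+=x-\int x$ and $Y_-=z-\int z$. On the support, $|Y_\pm|\lesssim\sigma$. The slope of $x$ is $\gtrsim1$ near the right endpoint, so $\int|Y_+-r|\gtrsim\sigma$ for every constant $r$. Taking for $r$ the value at the left endpoint shows that this value has magnitude $\gtrsim\sigma$. The same argument applies to $Y_-$. By the Lipschitz property,
$$\textstyle\int\phi_\pm^2\gtrsim1,\q\int Y_\pm^2\gtrsim\sigma^2,\qquad\int\phi_\pm^2Y_\pm^2\gtrsim\sigma^2.\tag{27}$$

Fix a sign and drop it from the notation. Off the diagonal, $X$ equals $v$ on non-edges and vanishes on edges, while $Z+bJ$ does the reverse. The diagonals of $Y_\pm(\hat V)$ are $O(n^{-c})$. With $\Delta=\mathrm{diag}(d)$, the matrix in (26) is therefore
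$$\phi(\hat V)\big(\Delta Y(\hat V)+Y(\hat V)\Delta+\mathrm{diag}(u)\big)\psi(\hat V)+O(n^{-c}\|d\|).\tag{28}$$
The terms containing $J$ are part of the error. Indeed, Theorem 5.1(b) gives $\|bJ\psi(\hat V)\|\prec n^{0.05}$, so $\|\Delta bJ\psi(\hat V)\|_F\prec n^{-0.45}\|d\|$, and likewise for $\phi$.

*Entrywise products.* For deterministic functions $f_1,f_2$ with bounded supports and Lipschitz constants, we claim that w.o.p., in operator norm,
$$\textstyle f_1(\hat V)\circ f_2(\hat V)=(\int f_1\int f_2)\,\Pi+(\int f_1f_2)\,J/n+O(n^{-c}).\tag{29}$$
Convolve $f_1,f_2$ with the Cauchy kernel of width $y=n^{-c}$. This changes both sides by $O(y\log(1/y))$. It also turns the two matrices into integrals $M_1,M_2$ of resolvents. By the resolvent identity and Lemma 3.1, their increments have Bessel constants and squared Frobenius norms $\prec y^{-6}/n$.

For a unit vector $r$, the $i$th entry of $(\partial_gM_1\circ M_2)r$ pairs $\partial_gM_1$ with $e_i(M_2e_i\circ r)^T$. The squared norms of these test matrices sum to $O(1)$. Also
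$$\textstyle\|(\partial_gM_1\circ\partial_gM_2)r\|^2\le\|\partial_gM_2\|_F^2\sum_jr_j^2\|\partial_gM_1e_j\|^2 .$$
So the variance term in inequality 3 is $\prec y^{-12}/n$. The mean of $M_1\circ M_2$ is a combination of $I$ and $J$. Its diagonal entries and row sums are determined by Theorem 5.1(a) and concentration of the diagonals. This proves (29).

*Conclusion.* By (29), the squared norm of (28) is
$$\sum_i\iint\phi(s)^2\big(d_i^\circ(Y(s)+Y(s'))+u_i^\circ\big)^2+n\int\phi^2(2\bar dY+\bar u)^2,$$
up to $O(n^{-c}(\|d\|^2+\|u\|^2))$. Integrating first in $s'$ and using (27), we see that the first term controls $\sigma^2\|d^\circ\|^2$. Since $|Y|\lesssim\sigma$, it also controls $\|u^\circ\|^2$. The second term, together with (25) and (27), controls $n\sigma^2\bar d^{\,2}$.

Substitute in (23), use (24) and (26), and absorb the terms that are $o(\|H\|_F^2)$. □

**Proposition 6.2** *There is a choice of $k_0=k_0(\varepsilon)$ such that (H) implies $s_1\le\Lambda n^{-1/(4k_0)}$ with probability $1-o(1)$.*

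**Proof.** Fix a shift, and let $T_k=\mathbb E[\mathrm{tr}\bar R^{2k};\ \mathsf G\text{ regular}]$. This sequence is nonincreasing and bounded by $n^2$.

Let $3\le k\le k_0$. Let primes refer to $\mathsf G^e$, and put $y_j=\bar R'^jS'E_e$. Telescoping $\bar R'^k-\bar R^k$ gives
$$\begin{aligned}2D_e(R'S')_{ee}\,\bar R^kE_e={}&y_k-\bar R^kSE_e-\sum_{j=2}^k2D_e\Lambda(y_j)_e\,\bar R^{k+1-j}E_e\\&-\bar R^k(S'-S)E_e-\Lambda\sum_{j=1}^k\bar R^{k+1-j}\Theta_ey_j .\end{aligned}\tag{30}$$
By Theorem 5.1(c), the scalar on the left has magnitude $\asymp1$. By Lemma 4.2, it may be replaced by a number depending only on $D_e$, with error $O_\prec(n^{-0.45})$.

We work on the event that $\mathsf G$ and all $\mathsf G^e$ are regular and satisfy the preceding lemmas. For each term on the right, we estimate the expected sum over $e$ of its squared norm. Replacing $\mathsf G^e$ by $\mathsf G$ in an expectation costs a constant factor.

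*The first two terms.* By (5),
$$\textstyle\sum_e\|\bar R^kSE_e\|_F^2\le\mathrm{tr}(\bar R^kS\bar R^k)\le2\Lambda^{-1}\mathrm{tr}\bar R^{2k-2}.$$
They contribute $O(\Lambda^{-1}T_{k-1})$.

*The first sum.* Put $m_j=\|\bar R^jE_e\|_F^2$. The bound on $s_2$ gives $\Lambda^2(y_j)_e^2\le4\ell^2m'_{j-1}$ and $m_1,m_1'\le\ell^2\Lambda^{-2}$. Both sequences are log-convex, so
$$m'_{j-1}m_{k+1-j}\le\ell^2\Lambda^{-2}(m_{k-1}+m'_{k-1}).$$
The contribution is $O(\ell^4\Lambda^{-2}T_{k-1})$.

*The last sum, for $j>k/2$.* Since $\|\Theta_e\|^2\prec n^{-1}$, these terms contribute $O_\prec(n^{-1}T_{\lceil k/2\rceil})$.

Since $S'-S=-\Theta_e\Omega'-\Omega\Theta_e$, each remaining term is a multiple of $\bar R^iW_0\Theta_eW'E_e$, with $i\ge k/2$ and $W_0\in\{I,\Omega\}$. Pair (30) with a member $T$ of an orthonormal basis of $\mathcal S^n$, and apply Lemma 4.3 to these terms. We obtain
$$\bar R^kT=H_T+E_T,$$
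where $H_T$ has the form in Lemma 6.1 and includes the whole diagonal. Moreover,
$$\mathbb E\sum_T\|d_T^\pm\|^2\prec T_{\lceil k/2\rceil},\qquad \mathbb E\sum_T\|E_T\|_F^2\lesssim\Lambda^{-1}T_{k-1}+n^{-c}T_{\lceil k/2\rceil}.$$
Now $\mathcal KH_T=\Lambda^{-1}\bar R^{k-1}T-\mathcal KE_T$. Apply Lemma 6.1 and sum over $T$. Including the discarded event, we get
$$T_k\lesssim\Lambda^{-1}T_{k-1}+n^{-c}T_{\lceil k/2\rceil}+n^{-10}.$$

Here $c\le1$ is absolute and independent of $k_0$. For $1/\varepsilon\le k\le k_0/4$, iterating from $2k$ to $4k$ gives $T_{4k}\lesssim n^{-c}T_k+n^{-10}$. Take $k_0=4^{\lceil4/c\rceil}\lceil1/\varepsilon\rceil$. Then $T_{k_0}\le1/n$, and Markov's inequality finishes the proof. □

**Theorem 6.3** *Hypothesis (H) holds at every point of the path. W.o.p., the graph is regular at all these points simultaneously.*

**Proof.** Put $c_0=\min\{1/2,\,1/(4k_0\varepsilon)\}$. At $\beta=0$, $\mu=1$, we have $X=Z=I$ and each $\Omega_\kappa$ is a scalar. Then $s_1,s_2^\sharp,s_3=O(1)$ and $s_4=s_5=s_6=0$. So $\Phi\le-c_0$ for every graph.

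Choose a grid of $n^{O(1)}$ points on the path so that $\max\{\Phi,-1/2\}$ varies by at most $c_0/4$ on each interval. Suppose that $\mathbb P(\Phi>-c_0/4)\le\exp(-(\log n)^{3/2})$ at one grid point. Then (H) holds up to and including the next one.

At that next point, Lemma 4.2, Corollary 5.2 and Proposition 6.2 give $\mathbb P(\Phi\le-c_0)\ge1/2$. Proposition 4.1 restores the inductive bound. A union bound over the grid proves the second assertion. □

## 7 Passing to the optimum

**Proof of Theorem 2.1.** Take $\varepsilon$ small in terms of $\gamma$. Theorem 6.3 proves (a) for $\eta\ge\eta_0=n^{-0.4}$. Let $V$ now be the central point at $\eta_0$, and write $f_\eta$ to show the smoothing parameter.

*(a)* For $0<\eta_1,\eta_2\le w^2$ and every $x$,
$$f_{\eta_1}'(x+w/2)\ge f_{\eta_2}'(x)-O(w^2).$$
Indeed, the left side is $1-O(w^2)$ if $x\ge-w/4$, and $f'_{\eta_2}(x)=-1+O(w^2)$ otherwise. Divided differences are averages of derivatives, so the inequality passes to the derivatives of the matrix functions.

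Let $\Omega^\flat(M)$ be the derivative of $f_{w^2}$ at $M+(w/2)I$. By (6), $\|\Omega^\flat(M)-\Omega^\flat(V)\|\lesssim w$ if $\|M-V\|\le w^3$. For such $M$ and $0<\eta\le\eta_0$,
$$Df_\eta(M)\preceq\Omega^\flat(M)+O(w)I\preceq\Omega_w+O(w)I .$$
For $H\in L_+$, we have $H\bullet(I-\Omega_w)H\ge\frac12\|\mathcal K_wH\|_F^2\ge\frac12\Lambda^{-2}\|H\|_F^2$. The negative shift gives the corresponding bound on $L_-$. Thus
$$H\bullet(I\mp Df_\eta(M))H\ge\tfrac14\Lambda^{-2}\|H\|_F^2\qquad(H\in L_\pm).$$
Decompose an arbitrary $H$ along $L_\pm$. The cross terms cancel, and we obtain
$$\mathcal DH\bullet(\mathcal D-Df_\eta(M))H\ge\tfrac14\Lambda^{-2}\|H\|_F^2.\tag{31}$$

Furthermore,
$$\|f_\eta(V)-f_{\eta_0}(V)\|_F^2\le\eta_0^3\,\mathrm{tr}F^{-1}\prec n^{-0.2}.$$
Let $V_\eta$ be the central point for $\eta\le\eta_0$. As long as $\|V_\eta-V\|\le w^3$, integrating (31) along the segment gives $\|V_\eta-V\|_F\prec n^{-0.1}$. This is much smaller than $w^3$, so by continuity $V_\eta$ never leaves the ball. Now (31) proves (a).

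*(b)* Let $V^*=X^*-Z^*$ be a limit point as $\eta\to0$. It gives an optimal pair, and $\|V^*-V\|_F\prec n^{-0.1}$. By (22) and symmetry, $\|V^*-\lambda_*J/n\|\prec1$ for some $\lambda_*$. Since $\|X^*\|\ge\vartheta\gtrsim\sqrt n$, we have $\lambda_*\gtrsim\sqrt n$. So $V^*$ has one large eigenvalue, whose projector is within $O_\prec(n^{-1/2})$ of $J/n$. Its other eigenvalues are $O_\prec(1)$.

The comparison above gives $H\bullet(I-\Omega^\flat(V^*))H\gtrsim\Lambda^{-2}\|H\|_F^2$ on $L_+$. The multiplier of $I-\Omega^\flat(V^*)$ for a pair of eigenvalues is at most 2. It is $O(w^2)$ if both eigenvalues are at least $-w/4$, or if one is the large eigenvalue. It follows that $\|P_ZH\Pi\|_F\gtrsim\Lambda^{-1}\|H\|_F$.

For the negative shift, the corresponding multiplier is $O(w^2)$ when both eigenvalues are at most $w/4$. This gives $\|P_XH\|_F\gtrsim\Lambda^{-1}\|H\|_F$ on $L_-$.

Both nondegeneracy conditions follow. Any optimal $X$ satisfies $Z^*(X-X^*)=0$ and $X-X^*\in L_+$, so $X=X^*$. Dual uniqueness is proved in the same way.

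*(c)* At $\eta_0$ we have $\sigma\asymp1$ and $\hat\mu\to0$. Theorem 5.1(a) and (21) therefore force $a/\sigma\to a_p$. The matrix $(1-\omega)X^*-(1+\omega)Z^*$ is within $o(1)$ of $\hat V$. The semicircle law has no atom at zero, so counting positive and negative eigenvalues proves (c).

*(d)* We use a projected Douglas–Rachford iteration [14]. Let
$$\Psi(M)=\mathcal D(M-I-bJ)-|M|+I-bJ,$$
$$\mathcal M=\{M\in\mathcal S^n:\ \|\Pi M\Pi\|\le n^\gamma,\ \ \|\Pi MJ/n\|_F\le n^\gamma,\ \ J\bullet M\ge0\}.$$
Then $\Psi(V^*)=0$, and $V^*\in\mathcal M$ by the proof of (b).

For $M\in\mathcal M$, let $X,Z$ be its positive and negative parts, so that $\|X\Pi\|,\|Z\|\le2n^\gamma$. Put $r=\|\Psi(M)\|_F$ and $d=\|M-V^*\|_F$. The matrices $X-X^*$ and $Z-Z^*$ are within $r/2$ of $L_+$ and $L_-$, respectively. Hence
$$X\bullet Z^*+X^*\bullet Z=-(X-X^*)\bullet(Z-Z^*)\le rd .$$
It follows that $\|P_ZX\Pi\|_F^2$ and $\|P_XZ\|_F^2$ are at most $2n^{2\gamma}rd$. By (b), $d\lesssim n^\gamma r+n^{2\gamma}\sqrt{rd}$, and so $d\lesssim n^{4\gamma}r$.

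Starting from zero, iterate
$$M\leftarrow\mathrm{Proj}_{\mathcal M}\big(M-\tfrac12\mathcal D\Psi(M)\big).$$
The map $M\mapsto M-\mathcal D\Psi(M)$ equals $\mathcal D|M|$ plus a constant, so it is nonexpansive in Frobenius norm. Each step therefore decreases $d^2$ by at least $r^2/4$. Thus $O(n^{8\gamma}\log(n/\zeta))$ steps give $X^*$, $Z^*$ and $\vartheta=J\bullet X^*/n$ to accuracy $\zeta$.

The projection separates into three orthogonal blocks. The only nontrivial one is the eigenvalue truncation $A\mapsto(|A+n^\gamma I|-|A-n^\gamma I|)/2$. So a step needs three matrix absolute values and $O(n^2)$ further operations.

Newton's square root iteration, applied to $A^2+\zeta_1^2I$, approximates $|A|$ within $O(\zeta_1)$ using $O(\log(n/\zeta_1))$ inversions. The exact step is nonexpansive, so these errors accumulate additively, and $\zeta_1=(\zeta/n)^{O(1)}$ suffices. Replacing $\gamma$ by $\gamma/9$ proves (d). □

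## 8 Conclusion and future research

For fixed edge density, the Lovász SDP of a random graph has the nondegeneracy that was expected in [20]. Its balanced Newton matrix has condition number $n^{o(1)}$ at all central points with $\mu\le1$, and its solution can be computed to high accuracy in almost matrix multiplication time.

Three questions remain.

(a) Theorem 2.1 gives $\mathrm{rank}X^*+\mathrm{rank}Z^*=n-o(n)$. Exact strict complementarity, which Toh's theorem also assumes for his reduced matrix, is not established here.

(b) It is natural to expect that $n^\gamma$ in Theorem 2.1(a) can be replaced by a constant depending on $p$.

(c) The proof does not cover densities tending to zero or one.
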